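\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{conv}{Convention}
\newcommand{\mb}{\mathbf}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{Transcendence Degree and the Discrete\\ Forward-Reverse Brascamp-Lieb Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finitely supported random vectors, the forward-reverse Brascamp-Lieb inequality holds with constant one under the usual dimension condition, and point masses attain equality. We determine the order of the improvement for inputs without large atoms. For every simple complex datum of transcendence degree $t\ge1$, the least deficit among inputs of min-entropy at least $h$ has exact order $h^{t/(t+1)}$. When $t=0$ it stays bounded. The result covers forward, reverse and entropy power inequalities, with repeated inputs allowed. For weighted sums of i.i.d.\ scalars with $t\ge1$ we also find the leading constant. For instance, $H(X+\lambda X')\ge H(X)+(1-o(1))\sqrt{H(X)}$ nats for transcendental $\lambda$, and the constant $1$ is best possible. The proofs combine the doubling trick with an isoperimetric inequality for the entropies of digits. As an application, if the cross ratios of a planar pattern have transcendence degree $t\ge1$, then the largest number of similar copies of it among $n$ points is $n^2\exp(-\Theta((\log n)^{t/(t+1)}))$.
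\end{abstract}

\section{Introduction}
The Brascamp-Lieb inequality \cite{bl,lieb} and Barthe's reverse inequality \cite{barthe} compare the size of an object with the sizes of its linear images. Liu, Courtade, Cuff and Verd\'u \cite{lccv} showed that both are instances of one entropic statement: given the laws of several random vectors, some coupling of them has linear images of large entropy. For densities on Euclidean spaces, the best constant is computed on Gaussians \cite{lccv,cl}. For discrete distributions the situation looks simpler at first, as the following result illustrates.

\begin{thm}[\cite{cdksy}]\label{t_old}
Let $B_j\colon\ZZ^d\to\ZZ^{d_j}$ be homomorphisms and $c_j\in[0,1]$. Then
\begin{align}
|A|\le\prod_j|B_jA|^{c_j}\label{e_old}
\end{align}
for all finite $A\subseteq\ZZ^d$ if and only if $\rank T\le\sum_jc_j\rank B_jT$ for every subgroup $T$.
\end{thm}

The constant in \eqref{e_old} is forced by singletons and says nothing about the maps. The meaningful discrete question is therefore the best constant for \emph{large} sets, or for distributions of large entropy. Once the coefficients are allowed to be arbitrary real or complex numbers, the answer depends on their arithmetic. Several special cases have been studied separately:
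\begin{itemize}
\item For i.i.d.\ variables in a torsion-free abelian group, Tao \cite{tao} proved that $H(X+X')\ge H(X)+\frac12\log2-o(1)$ as $H(X)\to\infty$. See \cite{wang} for unequal laws.
\item For algebraic $\lambda_s$, Conlon and Lim \cite{clalg} found the asymptotic minimum of $|\lambda_1A+\dots+\lambda_kA|/|A|$, which is finite. Sums of integer linear transformations are treated in \cite{cllin,yan}.
\item For transcendental $\lambda$, Konyagin and {\L}aba \cite{kl} showed that $|A+\lambda A|/|A|$ tends to infinity with $|A|$. After work of Sanders and Schoen, Conlon and Lim \cite{cltr} obtained the lower bound $\exp(c\sqrt{\log|A|})$, which matches a construction in \cite{kl} up to the value of $c$.
\item Following Elekes and Erd\H{o}s \cite{ee}, Laczkovich and Ruzsa \cite{lr} proved that a planar pattern can have quadratically many similar copies exactly when its cross ratios are algebraic.
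\end{itemize}

In this paper we show that one law governs all \emph{simple} forward-reverse Brascamp-Lieb data, that is, those for which the dimension condition is tight only at zero and at the whole space. Let $t$ be the least transcendence degree of a field over which the datum can be written. If $t\ge1$, the best constant for inputs whose atoms are at most $e^{-h}$ is
\begin{align*}
\exp\left(-\Theta\big(h^{t/(t+1)}\big)\right).
\end{align*}
A general datum mentions no sumset of an input with itself, so the main task is to find additive structure. We show that a near-extremizer, after some conditioning, is nearly invariant under an algebra of operators whose centre has transcendence degree at least $t$.

Our second result concerns $H(\lambda_1X_1+\dots+\lambda_kX_k)-H(X)$ for i.i.d.\ scalars. We find the exact leading constant whenever some ratio of the weights is transcendental, with arbitrary algebraic relations allowed among them.

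The doubling trick, used for Gaussian optimality in \cite{lieb,gn,lccv,ajn}, enters both proofs. Its discrete form appears in the work of Lau and Nair \cite{ln} and of Gowers, Green, Manners and Tao \cite{ggmt}. From the latter we take the practice of applying it to the sums and fibres of a minimizer. Counting by means of a valuation of full rank is the method of Okounkov bodies \cite{kk,yuan}. Combining iterated sums with the Brunn-Minkowski inequality goes back to Ruzsa \cite{ruzsa}.

Section~\ref{s_form} states the main theorem, its functional form and the matching construction. Section~\ref{s_doub} develops the consequences of doubling, and Section~\ref{s_iso} proves the isoperimetric inequality. The lower bound is completed in Section~\ref{s_conv}. Section~\ref{s_sharp} treats weighted sums, and Section~\ref{s_cons} gives two applications. Logarithms are natural. The letter $C$ denotes a constant that depends only on the datum and may change from line to line.

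\section{The Discrete Inequality and Its Dual Formulation}\label{s_form}
\begin{defn}
A \emph{datum} consists of
\begin{itemize}
\item nonzero finite-dimensional complex spaces $E_1,\dots,E_l$ and $F_1,\dots,F_m$, with positive weights $(b_i)$ and $(c_j)$;
\item a map $s\mapsto i(s)$ from $\{1,\dots,k\}$ onto $\{1,\dots,l\}$;
\item surjective linear maps $B_j=(B_{js})_{s=1}^k\colon\mb E\to F_j$, where $\mb E:=\bigoplus_sE_{i(s)}$.
\end{itemize}
Put $E:=\bigoplus_iE_i$. For $T=\bigoplus_iT_i$ with subspaces $T_i\subseteq E_i$, put $\mb T:=\bigoplus_sT_{i(s)}$ and
\begin{align*}
\delta(T):=\sum_jc_j\dim B_j\mb T-\sum_ib_i\dim T_i.
\end{align*}
The datum is \emph{feasible} if $\delta(T)\ge0$ for all such $T$. It is \emph{simple} if, in addition, $\delta(T)=0$ exactly for $T=0$ and $T=E$ (cf.\ \cite{bcct}). Its \emph{transcendence degree} $t$ is the minimum, over all bases of the $E_i$ and $F_j$, of the transcendence degree over $\QQ$ of the field generated by the entries of the $B_{js}$. We write $\theta:=t/(t+1)$.
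\end{defn}

An \emph{input} is a finitely supported $X=(X_1,\dots,X_l)\in E$ with independent components. Its min-entropy is $H_\infty(X):=-\log\max_xP_X(x)$, and its \emph{deficit} is
\begin{align}
\Phi(X):=\max_{\mb X}\sum_jc_jH(B_j\mb X)-\sum_ib_iH(X_i),\label{e_phi}
\end{align}
where the maximum is over random $\mb X\in\mb E$ whose $s$-th component has the law of $X_{i(s)}$. Let $\Phi_0(X)\le\Phi(X)$ be the value obtained from the independent coupling.

When $i(\cdot)$ is a bijection, $\Phi\ge0$ is the discrete version of the forward-reverse inequality of \cite{lccv}, and $\Phi_0\ge0$ is that of the inequality of Anantharam, Jog and Nair \cite{ajn}. The forward inequality is the case $k=l=1$, and the reverse inequality is the case $m=1$.

\begin{thm}\label{t_main}
Fix a simple datum. Let $\Delta(h)$ and $\Delta_0(h)$ be the infima of $\Phi$ and $\Phi_0$ over inputs with $H_\infty(X)\ge h$. If $t\ge1$, then
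\begin{align}
C^{-1}h^{t/(t+1)}\le\Delta_0(h)\le\Delta(h)\le Ch^{t/(t+1)},\qquad h\ge1.\label{e_main}
\end{align}
If $t=0$, then $0\le\Delta_0(h)\le\Delta(h)\le C$.
\end{thm}

\begin{cor}\label{c_func}
Fix a simple datum with $t\ge1$, and positive $(\beta_s)$ with $\sum_{s\colon i(s)=i}\beta_s=b_i$. Let $g_i,f_j$ be nonzero, nonnegative, finitely supported functions such that
\begin{align*}
\prod_sg_{i(s)}(x_s)^{\beta_s}\le\prod_jf_j(B_j\mb x)^{c_j},\qquad\forall\mb x\in\mb E.
\end{align*}
If $h:=\sum_i\log(\|g_i\|_1/\|g_i\|_\infty)\ge1$, with norms taken for counting measure, then
\begin{align*}
\prod_i\|g_i\|_1^{b_i}\le\exp(-h^\theta/C)\prod_j\|f_j\|_1^{c_j}.
\end{align*}
\end{cor}
\begin{proof}
This is the easy direction of the duality in \cite{lccv}. Take $P_{X_i}\propto g_i$, so that $\log\|g_i\|_1=\EE\log g_i(X_i)+H(X_i)$. Combine \eqref{e_main} with $\EE\log f_j(B_j\mb X)+H(B_j\mb X)\le\log\|f_j\|_1$.
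\end{proof}

The upper bounds come from a construction of the kind used in \cite{ee,kl}.
\begin{prop}\label{p_ach}
For every datum and every $y\ge1$ there are finite sets $A_i\subseteq E_i$ with
\begin{align*}
\log|A_i|\ge y\dim E_i,\qquad\log\Big|\sum_sB_{js}A_{i(s)}\Big|\le y\dim F_j+Cy^\theta.
\end{align*}
\end{prop}
\begin{proof}
In suitable bases the entries lie in a finite extension of a rational function field $\QQ(x_1,\dots,x_t)$. Let $(\omega_r)$ be a basis of the extension. After rescaling the bases of the $F_j$, multiplication by each entry has a matrix over $\ZZ[x_1,\dots,x_t]$. Put
\begin{align*}
\mathcal P_n:=\Big\{\sum_r\sum_{|\alpha|\le n}a_{\alpha r}x^\alpha\omega_r\colon a_{\alpha r}\in\ZZ,\ |a_{\alpha r}|\le2^{n-|\alpha|}\Big\}.
\end{align*}
Then $\log|\mathcal P_n|\asymp n^{t+1}$ and $\log|\mathcal P_{n+1}|-\log|\mathcal P_n|=O(n^t)$. For some fixed $n_0$, each $B_j$ maps vectors with coordinates in $\mathcal P_n$ to vectors with coordinates in $\mathcal P_{n+n_0}$. Take $A_i=\mathcal P_n^{\dim E_i}$ for the least $n\ge1$ with $\log|\mathcal P_n|\ge y$.
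\end{proof}
Since $\delta(E)=0$, uniform distributions on these sets give the upper bounds in Theorem~\ref{t_main}. Indicator functions likewise show that Corollary~\ref{c_func} is sharp up to the value of $C$.

\begin{rem}
Suppose the datum is the complexification of a real one. A generic real-linear map $\CC\to\mathbb R$, applied coordinatewise, preserves all the entropies in \eqref{e_phi}. Hence the infima do not change if only real inputs are allowed.
\end{rem}

\section{Doubling and the Entropies of Linear Images}\label{s_doub}
\subsection{Variables with Side Information}
\begin{conv}
A \emph{variable} $X$ is a finitely supported pair $(X,U)$ with $X$ in a vector space, and $H(X)$ stands for $H(X|U)$. Two variables are identified if their conditional laws, taken up to translation, have the same distribution. The sum $X+Y$ is formed from independent copies and keeps the side information of both; thus $X+X$ differs from $2X$. We write $W\sqsubset Z$ if $W$ is obtained from $Z$ by enlarging the side information. For example, $X\sqsubset X+Y$.
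\end{conv}

Define $\rho(X,Y):=H(X+Y)-H(X)\ge0$. The following facts are standard; see \cite{tao,ggmt}.
\begin{lem}\label{l_calc}
Let $X,Y,Z$ be variables and $L,L'$ linear maps.
\begin{enumerate}
\item $\rho(X+Y,Z)\le\rho(X,Z)$ and $\rho(LX,LZ)\le\rho(X,Z)$. If $W\sqsubset Z$, then $\rho(X,W)\le\rho(X,Z)$.
\item $\rho(X,Y+Z)\le\rho(X,Y)+\rho(X,Z)$ and $\rho(X,Z)\le\rho(X,Y)+\rho(Y,Z)$.
\item $\rho(X,-X)\le2\rho(X,X)$ and $\rho(X,(L+L')Z)\le2\rho(X,X)+\rho(X,LZ)+\rho(X,L'Z)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1) follows from data processing, as $\rho(X,Z)=I(Z;X+Z)$, and from the fact that conditioning reduces entropy. Part 2) follows from 1) by bounding $H(X+Y+Z)$. If $V$ is independent of a possibly dependent pair $(P,Q)$, then
\begin{align*}
H(P+Q)+H(V)\le H(P-V,V+Q)\le H(P-V)+H(V+Q).
\end{align*}
For the first claim of 3), take independent $P=X$, $Q=-X$, $V=-X$. For the second, take $V=X$ and $(P,Q)=(X+LZ,L'Z)$ with a common copy of $Z$.
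\end{proof}

\begin{lem}\label{l_ring}
Consider a family of variables $X$ in a space $E$, with numbers $\epsilon(X)$ such that $\rho(X,X)=O(\epsilon(X))$. The operators $R\in\End(E)$ with $\rho(X,RX)=O(\epsilon(X))$ on the family form a unital ring, which contains $R^{-1}$ whenever it contains an invertible operator $R$.
\end{lem}
\begin{proof}
Sums and the element $-1$ are covered by Lemma~\ref{l_calc}.3. For products, $\rho(X,RR'X)\le\rho(X,RX)+\rho(RX,RR'X)$, and the last term is at most $\rho(X,R'X)$. Finally, $H(X+R^{-1}X)=H(RX+X)$.
\end{proof}

\subsection{The Doubling Trick}
From now on the components of an input may carry side information, and $\mb X$ denotes the independent coupling. This extends the definition of $\Phi_0$. Given inputs $X$ and $X'$, let $X^+:=X+X'$. Let $X_i^-$ be $X_i$ with side information consisting of $X_i^+$ and of the side information of $X_i$ and $X_i'$.

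\begin{lem}\label{l_doub}
$H(X_i^+)+H(X_i^-)=H(X_i)+H(X_i')$, and $\Phi_0(X^+)+\Phi_0(X^-)\le\Phi_0(X)+\Phi_0(X')$.
\end{lem}
\begin{proof}
The first claim is the chain rule. The second follows from it and from
\begin{align*}
H(B_j\mb X)+H(B_j\mb X')=H(B_j\mb X^+)+H(B_j\mb X|B_j\mb X^+)\ge H(B_j\mb X^+)+H(B_j\mb X|\mb X^+).
\end{align*}
\end{proof}

The next lemma is a version of Theorem~\ref{t_old} for our setting. It is proved in Appendix~\ref{a_pos}.
\begin{lem}\label{l_pos}
For a feasible datum, $\Phi_0\ge0$ on all inputs.
\end{lem}

For a simple datum, a small deficit forces the entropy to be spread evenly over the dimensions. Put $\eta(X):=H(X)/\dim E$.
\begin{lem}\label{l_prop}
For a simple datum, every input $X$ and every linear map $L$ on $\mb E$ satisfy
\begin{align}
H(L\mb X)&\ge\eta(X)\rank L-C\Phi_0(X),\label{e_low}\\
H(X_i)&\le\eta(X)\dim E_i+C\Phi_0(X),\qquad H(B_j\mb X)\le\eta(X)\dim F_j+C\Phi_0(X).\label{e_up}
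\end{align}
\end{lem}
\begin{proof}
Adjoin $L$ to the datum with weight $\varepsilon$, and increase each $b_i$ by $\varepsilon\rank L/\dim E$. This preserves $\delta(E)=0$. The values of $\delta$ on the remaining nonzero subspaces are positive and finite in number, so the new datum is feasible for a small fixed $\varepsilon$. Lemma~\ref{l_pos} now gives \eqref{e_low}.

In particular $H(X_i)-\eta\dim E_i\ge-C\Phi_0$. These differences sum to zero, which proves the first part of \eqref{e_up}. It follows that $\sum_jc_j(H(B_j\mb X)-\eta\dim F_j)\le C\Phi_0$. Each term is at least $-C\Phi_0$, which proves the second part.
\end{proof}

\section{An Isoperimetric Inequality for Entropy}\label{s_iso}
Let $K$ be a finitely generated extension of $\QQ$ of transcendence degree $t\ge1$. By Appendix~\ref{a_val}, there are a prime $p$ and a surjective valuation $\nu\colon K^\times\to\ZZ^{t+1}$, for the lexicographic order, with residue field $\mathbb F_p$. Fix a set $\mathcal T\ni1$ that $\nu$ maps bijectively onto $\{0,1\}^{t+1}$. For a $K$-valued variable $Z$, put $\hat Z:=\sum_{\tau\in\mathcal T}\tau Z$.

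\begin{prop}\label{p_iso}
Let $\mathcal Q\subseteq K$ be finite with $|\mathcal Q|\ge2$, and let $W,Z$ be $K$-valued variables. Suppose that, for all distinct $q,q'\in\mathcal Q$, we have $(q-q')W\sqsubset Z$ or $(q'-q)W\sqsubset Z$. Then for $0<\varepsilon<1$,
\begin{align*}
H(\hat Z)-H(W)\ge(1-\varepsilon)(t+1)(\log|\mathcal Q|)^{\frac1{t+1}}\Big(H(W)-\frac{C_p}{\varepsilon}\rho(W,W)\Big)_+^{\theta},
\end{align*}
where $C_p$ depends only on $p$.
\end{prop}
\begin{proof}
For $g\in\ZZ^{t+1}$, the additive group $K_{>g}:=\{x\colon\nu(x)>g\}$ has index $p$ in $K_{\ge g}$. Define the entropy of the $g$-th digit of a variable $X$ by
\begin{align*}
H_g(X):=H(X\bmod K_{>g}\,|\,X\bmod K_{\ge g})\in[0,\log p].
\end{align*}
It vanishes unless $g$ is the valuation of a difference of two values of $X$. The chain rule over these finitely many $g$ gives $H(X)=\sum_gH_g(X)$. We make three observations.
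\begin{enumerate}
\item Let $\Gamma$ be the set of valuations of the nonzero differences of $\mathcal Q$. Taking $X$ uniform on $\mathcal Q$ gives $\log|\mathcal Q|\le|\Gamma|\log p$.

\item $H_g$ is monotone for $\sqsubset$, and $H_g(aX)=H_{g-\nu(a)}(X)$. Hence, with $\Omega_y:=\{g\colon H_g(W)>y\}$, the set $\{g\colon H_g(\hat Z)>y\}$ contains $\Omega_y+\Gamma+\{0,1\}^{t+1}$. The Brunn-Minkowski inequality for $\Omega_y+[0,1]^{t+1}$ and $\Gamma+[0,1]^{t+1}$ shows that this set has at least $|\Omega_y|+(t+1)|\Gamma|^{1/(t+1)}|\Omega_y|^\theta$ elements. Integrating in $y$,
\begin{align}
H(\hat Z)-H(W)\ge(t+1)|\Gamma|^{\frac1{t+1}}\int_0^{\log p}|\Omega_y|^\theta\,{\rm d}y.\label{e_layer}
\end{align}

\item Guruswami and Velingker \cite{gv} proved that there is $\alpha_p>0$ such that, for i.i.d.\ pairs $(\xi,V)$ and $(\xi',V')$ with $\xi\in\ZZ/p\ZZ$,
\begin{align*}
H(\xi+\xi'|V,V')-H(\xi|V)\ge\alpha_pH(\xi|V)\big(\log p-H(\xi|V)\big).
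\end{align*}
Let $V$ consist of $W\bmod K_{\ge g}$ and the side information of $W$. Let $\xi\in K_{\ge g}/K_{>g}$ be the class of $W$ minus a fixed representative of its coset. Then $H_g(W+W)\ge H(\xi+\xi'|V,V')$. Summing over $g$,
\begin{align*}
\alpha_p\sum_gH_g(W)\big(\log p-H_g(W)\big)\le\rho(W,W).
\end{align*}
Thus, for $y\le(1-\varepsilon)\log p$, the digits outside $\Omega_y$ carry total entropy at most $C_p\rho(W,W)/\varepsilon$. It follows that $|\Omega_y|\log p\ge H(W)-C_p\rho(W,W)/\varepsilon$.
\end{enumerate}
Substitute the first and third observations into \eqref{e_layer}. The powers of $\log p$ cancel.
\end{proof}

\section{Arithmetic Structure of Near-Extremizers}\label{s_conv}
Throughout this section the datum is simple and $t\ge1$.

\subsection{Additive Structure}
\begin{prop}\label{p_inv}
For every input $X$ without side information there is an input $\tilde X$ with
\begin{align*}
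\Phi_0(\tilde X)+\rho(\tilde X,\tilde X)\le C\Phi_0(X),\qquad H(\tilde X)\ge H_\infty(X)-C\Phi_0(X).
\end{align*}
\end{prop}
\begin{proof}
Write $\phi:=\Phi_0(X)$ and $\eta:=\eta(X)$.

\emph{Case 1: for some $j$, the images of $B_{j1},\dots,B_{jk}$ do not form a direct sum.} We show that $\tilde X=X$ works. Separating one index $s$ from the others, write $Y:=B_j\mb X=P+Q$. Here $P$ and $Q$ are independent linear images of $\mb X$, and the ranges of the two maps meet in a subspace $T\ne0$. Let a bar denote reduction modulo $T$, so that $\bar Y$ determines $(\bar P,\bar Q)$.

Form $X^\pm$ from $X$ and a copy $X'$, and put $Y':=B_j\mb X'$ and $\eta^\pm:=\eta(X^\pm)$. Lemmas~\ref{l_doub} and~\ref{l_pos} give $\Phi_0(X^\pm)\le2\phi$ and $\eta^++\eta^-=2\eta$. Then
\begin{align}
\eta^-\dim F_j+C\phi&\ge2H(Y)-H(Y+Y')\label{e_a}\\
&=H(\bar Y|Y+Y')+H(Y|Y+Y',\bar Y,\bar Y')\label{e_b}\\
&\ge\eta^-(\dim F_j-\dim T)+\eta\dim T-C\phi,\label{e_c}
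\end{align}
where
\begin{itemize}
\item \eqref{e_a} uses \eqref{e_up} for $X$ and \eqref{e_low} for $X^+$, and \eqref{e_b} is the chain rule.
\item The first term of \eqref{e_b} is at least $H(\bar Y|\mb X^+)$, to which we apply \eqref{e_low} for $X^-$.
\item For the second term, let $P_0,Q_0$ be $P,Q$ with side information $\bar P,\bar Q$, and let $Y_0:=P_0+Q_0$. The term equals $H(Y_0)-\rho(Y_0,Y_0)$. By Lemma~\ref{l_calc} it is at least
\begin{align*}
H(Y_0)-\rho(Q_0,P_0)-\rho(P_0,Q_0)=H(P)+H(Q)-H(Y),
\end{align*}
which is at least $\eta\dim T-C\phi$ by Lemma~\ref{l_prop}.
\end{itemize}
From \eqref{e_a}--\eqref{e_c} we get $\rho(X,X)=(\eta-\eta^-)\dim E\le C\phi$.

\emph{Case 2: the sum is direct for every $j$.} Then $\delta(E)=\sum_i\delta(E_i)$, so simplicity forces $l=1$, and
\begin{align}
\Phi_0(X)=\sum_{j,s}c_jH(B_{js}X)-b_1H(X).\label{e_fwd}
\end{align}
Moreover $\dim E\ge2$, since otherwise $t=0$. Let $\mathcal L$ be the family of subspaces generated from $0$, $E$ and the kernels of the $B_{js}$ by sums and intersections. For each fixed $W\in\mathcal L$ and all inputs,
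\begin{align}
H(X\bmod W)=\eta(X)\codim W+O(\Phi_0(X)).\label{e_tight}
\end{align}
Indeed, Lemma~\ref{l_prop} gives this for the generators. It passes from $W,W'$ to $W\cap W'$ and $W+W'$ by the submodularity of entropy and \eqref{e_low}.

Choose a proper $N\in\mathcal L$ of maximal dimension. We claim that there are $W_1,W_2\in\mathcal L$ with
\begin{align}
W_1+N=W_2+N=E,\qquad W_1\cap W_2\subseteq N.\label{e_web}
\end{align}
Otherwise, the members of $\mathcal L$ not contained in $N$ would be closed under intersection, and so would share a vector $w\notin N$. Take a hyperplane $N'\supseteq N$ avoiding $w$. Each kernel then lies in $N'$ or contains $w$. This gives $\delta(\CC w)+\delta(N')=\delta(E)=0$, contrary to simplicity.

Let $\pi\colon E\to E/N$ be the quotient map, of rank $r\ge1$. By \eqref{e_web} we can write $\pi=\pi_1+\pi_2$, where $\pi_1$ vanishes on $W_2$ and $\pi_2$ vanishes on $W_1$. Put $\bar X:=X\bmod(W_1+W_2)$. The map $(\pi_1,\pi_2)$ has rank $2r$ on $W_1+W_2$. The kernel of $\pi_1$ on that space is $W_2+(W_1\cap N)\in\mathcal L$, and similarly for $\pi_2$. Hence \eqref{e_low} and \eqref{e_tight} give
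\begin{align}
H(\pi_1X,\pi_2X|\bar X)\ge2r\eta-C\phi,\qquad H(\pi X),\ H(\pi_1X|\bar X),\ H(\pi_2X|\bar X)\le r\eta+C\phi.\label{e_three}
\end{align}

We use the entropic Balog-Szemer\'edi-Gowers lemma \cite{tao}, \cite[Appendix~A]{ggmt}. It states that if $(P,Q)$ is any pair with sum $Z$, and $P_z$ has the law of $P$ given $Z=z$, then
\begin{align*}
\sum_zP_Z(z)\rho(P_z,P_z)\le2H(P)+2H(Q)+2H(Z)-3H(P,Q).
\end{align*}
Apply it to $(P,Q)=(\pi X,-\pi_1X)$, conditionally on $\bar X$, and put $V:=(\bar X,\pi_2X)$. By \eqref{e_three}, the right side is at most $C\phi$, and so is $I(\pi X;V)$.

Now draw $V'$ from $P_{V|\pi X}$, conditionally independently of $X$ given $\pi X$. Then $I(X;V')=I(\pi X;V)$. Let $X_v$ have the law of $X$ given $V'=v$. The three nonnegative quantities
\begin{align*}
\rho(\pi X_v,\pi X_v),\qquad D(P_{X_v}\|P_X),\qquad\Phi_0(X_v)
\end{align*}
have averages at most $C\phi$. For the last one, \eqref{e_fwd} bounds the average by $\phi+b_1I(X;V')$. Choose $v$ for which all three are at most $C\phi$, and let $\tilde X:=X_v$. Then
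\begin{align*}
H(\tilde X)=-\EE\log P_X(\tilde X)-D(P_{\tilde X}\|P_X)\ge H_\infty(X)-C\phi.
\end{align*}
Finally $\Phi_0(\tilde X+\tilde X)\le C\phi$, so \eqref{e_low} and \eqref{e_tight} yield
\begin{align*}
r\,\eta(\tilde X+\tilde X)\le H(\pi\tilde X+\pi\tilde X)+C\phi\le H(\pi\tilde X)+C\phi\le r\,\eta(\tilde X)+C\phi.
\end{align*}
This says that $\rho(\tilde X,\tilde X)\le C\phi$.
\end{proof}

\subsection{Multiplicative Structure}
Put $\epsilon(X):=\Phi_0(X)+\rho(X,X)$.
\begin{prop}\label{p_field}
There is a subfield $K_0\subseteq\CC$ of transcendence degree at least $t$ such that, for each $a\in K_0$, all inputs satisfy $\rho(X,aX)\le C_a\epsilon(X)$.
\end{prop}
\begin{proof}
Let $\mathcal A\subseteq\End(E)$ be the ring given by Lemma~\ref{l_ring} for the family of all inputs. It contains the projections onto the $E_i$. We proceed in four steps.
\begin{enumerate}
\item Simplicity amounts to one linear equation and finitely many strict linear inequalities in the weights, all with integer coefficients. Thus the maps are also simple for some positive integer weights $(b_i'),(c_j')$. We use the following consequence of King's criterion \cite{king} and the description of quiver semi-invariants by determinants \cite{dw,svdb}. For a feasible datum with integer weights $(b'_i),(c'_j)$ and $\delta(E)=0$, there are $n\ge1$ and an invertible map
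\begin{align*}
\sigma\colon\bigoplus_iE_i^{nb_i'}\to\bigoplus_jF_j^{nc_j'}
\end{align*}
whose blocks $E_i\to F_j$ are linear combinations of the $B_{js}$ with $i(s)=i$. As $\det\sigma$ is a nonzero polynomial in the coefficients, we may take them to be integers.

\item Let $\iota$ be the inclusion of one of the copies of $F_j$. We claim that each block of $\sigma^{-1}\iota B_{js}$, regarded as an operator on $E$, lies in $\mathcal A$. Let $\mb Z$ consist of $nb_i'$ independent copies of each $X_i$, and let $V:=\iota B_{js}X_{i(s)}$. For all $j'$ and $s'$, Lemma~\ref{l_calc} gives $\rho(B_{j'}\mb X,\pm B_{j's'}X_{i(s')})\le2\epsilon(X)$. By parts 2) and 3) of that lemma, every $F_{j'}$-component $Y$ of $\sigma\mb Z+V$ has $\rho(B_{j'}\mb X,Y)\le C\epsilon(X)$. In particular $H(Y)\le H(B_{j'}\mb X)+C\epsilon(X)$. Sum over the components, and use Lemma~\ref{l_prop} and the fact that $\sigma$ is square:
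\begin{align*}
H(\mb Z+\sigma^{-1}V)=H(\sigma\mb Z+V)\le H(\mb Z)+C\epsilon(X).
\end{align*}
Projecting onto one component of $\mb Z$ proves the claim.

\item A complex subspace invariant under $\mathcal A$ has the form $T=\bigoplus_iT_i$. By the claim, $\sigma^{-1}$ maps $\bigoplus_j(B_j\mb T)^{nc_j'}$ into $\bigoplus_iT_i^{nb_i'}$. Simplicity for the integer weights forces $T=0$ or $T=E$. By Burnside's theorem, $\mathcal A$ spans $\End(E)$ over $\CC$. Hence $\mathcal A$ is a prime ring, and its centre $K_0$ consists of scalars. It is a field by Lemma~\ref{l_ring}.

\item As a ring of matrices, $\mathcal A$ satisfies a polynomial identity. Posner's theorem \cite{rowen} states that such a prime ring, if its centre is a field, is finite-dimensional and simple over that field. Let $\bar K_0\subseteq\CC$ be the algebraic closure of $K_0$. Then $\bar K_0\mathcal A$ is a full matrix algebra over $\bar K_0$ that spans $\End(E)$. Its matrix units provide a basis of $E$ in which $\mathcal A$ has entries in $\bar K_0$. In this basis, the $E_i$ and the subspaces $\ker B_j=\ker(\sigma^{-1}\iota B_j)$ are defined over $\bar K_0$. Since $F_j\cong\mb E/\ker B_j$, the whole datum can be written over $\bar K_0$.
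\end{enumerate}
By the definition of $t$, the field $K_0$ has transcendence degree at least $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
In view of Proposition~\ref{p_ach} and Lemma~\ref{l_pos}, only the first inequality in \eqref{e_main} remains. Let $H_\infty(X)\ge h$, put $\phi:=\Phi_0(X)$, and take $\tilde X$ from Proposition~\ref{p_inv}. Let $K\subseteq K_0$ be generated by $t$ algebraically independent elements. By Proposition~\ref{p_field} and Lemma~\ref{l_calc},
\begin{align*}
H\Big(\sum_{\tau\in\mathcal T}\tau\tilde X\Big)-H(\tilde X)\le C\phi.
\end{align*}
Given any finite subset of $E$, some $K$-linear functional $E\to K$ is injective on it. We may therefore regard $\tilde X$ as $K$-valued without changing these entropies or $\rho(\tilde X,\tilde X)$. Proposition~\ref{p_iso}, with $W=Z=\tilde X$, $\mathcal Q=\{0,1\}$ and $\varepsilon=\frac12$, gives $C\phi\ge(h-C\phi)_+^\theta$. So either $C\phi\ge h/2$ or $C\phi\ge(h/2)^\theta$.
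\end{proof}

\section{Asymptotic Optimality of Binomial Inputs for Weighted Sums}\label{s_sharp}
Fix nonzero $\lambda_1,\dots,\lambda_k\in\CC$, normalized so that $\lambda_1=1$. Assume that $K:=\QQ(\lambda_1,\dots,\lambda_k)$ has transcendence degree $t\ge1$. In multi-index notation, define
\begin{align*}
\mathcal Q_n:=\Big\{\sum_{|\alpha|=n}a_\alpha\lambda^\alpha\colon a_\alpha\in\ZZ,\ 0\le a_\alpha\le\tbinom n\alpha^{1/2}\Big\},\qquad G_n:=\sum_{|\alpha|=n}N_\alpha\lambda^\alpha,
\end{align*}
where the $N_\alpha$ are independent binomial variables with parameters $\binom n\alpha$ and $\frac12$. The $G_n$ play the part that Gaussians play in the Euclidean problem.

\begin{thm}\label{t_sharp}
The limit
\begin{align*}
v:=\lim_{n\to\infty}\frac{\log|\mathcal Q_n|}{n^{t+1}}=\lim_{n\to\infty}\frac{H(G_n)}{n^{t+1}}
\end{align*}
exists in $(0,\infty)$. For i.i.d.\ copies $X_s$ of a finitely supported complex $X$, as $h\to\infty$,
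\begin{align}
\inf_{H(X)\ge h}\Big\{H\Big(\sum_{s=1}^k\lambda_sX_s\Big)-H(X)\Big\}=(1+o(1))(t+1)\,v^{\frac1{t+1}}h^{\frac t{t+1}}.\label{e_sharp}
\end{align}
The same formula holds if $X$ is restricted to the sequence $(G_n)$.
\end{thm}

\begin{rem}
If $\lambda_2,\dots,\lambda_k$ are algebraically independent, then $t=k-1$ and Stirling's formula gives $v=\frac1{2\cdot t!}\sum_{i=2}^{t+1}\frac1i$. For the weights $(1,\lambda)$ with $\lambda$ transcendental, the right side of \eqref{e_sharp} is thus $(1+o(1))\sqrt h$. For the weights $(1,2,\lambda)$, the coefficient of $\lambda^i$ in $\mathcal Q_n$ takes $\binom ni^{1/2}5^{(n-i)/2}$ values up to a polynomial factor, and the right side is $(1+o(1))\sqrt{(1+\log5)h}$.
\end{rem}

The plan is to show that sums and fibres of near-optimal inputs are again near-optimal. The weighted sum can then be iterated $n$ times at $n$ times the cost, after which errors of order $\log n$ no longer matter.

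\subsection{A Class Closed under Doubling}
A generic $K$-linear functional reduces the problem to $K$-valued variables, and we allow side information. Put $MX:=\sum_s\lambda_sX$ and $\Psi(X):=H(MX)-H(X)$. For $s\ge2$ we have $\rho(X,\lambda_sX)=\rho(\lambda_sX,X)\le\Psi(X)$. Lemmas~\ref{l_calc} and~\ref{l_ring} then give
\begin{align}
\rho(X,X)\le2\Psi(X),\qquad\rho(X,aX)\le C_a\Psi(X)\quad(a\in K).\label{e_abs}
\end{align}
Define
\begin{align*}
\gamma&:=\liminf_{H(X)\to\infty}\frac{\Psi(X)}{H(X)^\theta},\\
\kappa&:=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\frac{\rho(X,X)}{H(X)^\theta}\colon H(X)\ge\frac1\varepsilon,\ \Psi(X)\le(\gamma+\varepsilon)H(X)^\theta\Big\}.
\end{align*}
Proposition~\ref{p_ach} and \eqref{e_abs} show that $\kappa\le2\gamma<\infty$. Fix a sequence of variables $X$ along which $H(X)\to\infty$ and the two ratios tend to $\gamma$ and $\kappa$. We suppress its index, put $D:=H(X)^\theta$, and use $O(\cdot)$ and $o(\cdot)$ along the sequence. Let $\mathcal C$ be the class of sequences $Y$ such that
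\begin{align}
\rho(X,Y)=O(D),\quad H(Y)\ge H(X)-O(D),\quad\Psi(Y)=(\gamma+o(1))D,\quad\rho(Y,Y)=(\kappa+o(1))D.\label{e_class}
\end{align}

\begin{lem}\label{l_closed}
If $Y,Y'\in\mathcal C$ and $a\in K^\times$, then $aY$ and the variables $Y^\pm$ formed from $Y,Y'$ belong to $\mathcal C$.
\end{lem}
\begin{proof}
The first two conditions in \eqref{e_class} imply $H(Y)=H(X)+O(D)$. They are preserved by the three operations, by \eqref{e_abs} and Lemmas~\ref{l_calc} and~\ref{l_doub}. The last two conditions are unaffected by scaling. Since $H(Y^\pm)\sim H(X)$, the definition of $\gamma$ gives $\Psi(Y^\pm)\ge(\gamma-o(1))D$. By Lemma~\ref{l_doub}, the sum of these two quantities is at most $(2\gamma+o(1))D$, so both are $(\gamma+o(1))D$. The definition of $\kappa$ now applies to $Y^\pm$. Lemma~\ref{l_doub} for the weights $(1,1)$ gives the last condition in the same way.
\end{proof}

Replacing $X$ by $X-X$, we may assume that $X$ is symmetric, meaning $-X=X$ as a variable. All the variables built from it below are then symmetric. Given independent copies $Y_1,\dots,Y_j$ of $Y$, let $S_jY$ be their sum. Let $I_jY$ be $Y_1$ with side information consisting of all the $Y_i-Y_1$ and of the side information of all the copies. The definitions give
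\begin{align}
I_aI_j=I_{aj},\qquad I_{j+1}Y\sqsubset I_jY,\qquad aI_aY\sqsubset S_aY,\qquad S_aI_jY\sqsubset I_jS_aY.\label{e_rules}
\end{align}
The third relation holds because $\sum_iY_i=aY_1+\sum_i(Y_i-Y_1)$. In the fourth, both sides are the sum of the first column of an $a\times j$ array of copies. The differences within the rows determine the differences of the column sums.

By Lemma~\ref{l_closed}, the operations $S_2$, $I_2$ and $M$ preserve $\mathcal C$. On its symmetric members they change the entropy by $\kappa D$, $-\kappa D$ and $\gamma D$ respectively, up to $o(D)$. The next lemma substitutes for the central limit theorem: a sum of $a^2$ copies absorbs a dilate by $a$.

\begin{lem}\label{l_clt}
Let $r\ge2$ and $a\le u$ be powers of two, and let $Y:=S_uI_{ru}X$. Then $\rho(S_{a^2}X,aY)\le(2\kappa/r+o(1))D$.
\end{lem}
\begin{proof}
Put $N:=ru/a$ and $V:=S_{a^2}X$. By \eqref{e_rules},
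\begin{align*}
aY=S_u(aI_aI_NX)\sqsubset S_{ua}I_NX=S_{u/a}(S_{a^2}I_NX)\sqsubset S_{u/a}I_NV.
\end{align*}
Hence $\rho(V,aY)\le\frac ua\rho(V,I_NV)$. By symmetry and the chain rule, $\rho(V,I_jV)=H(I_jV)-H(I_{j+1}V)$. The left side is nonincreasing in $j$. Summing over $N/2\le j<N$ gives
\begin{align*}
\frac N2\rho(V,I_NV)\le H(I_{N/2}V)-H(I_NV)=(\kappa+o(1))D.
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{t_sharp}}
\begin{enumerate}
\item \emph{A bound on $|\mathcal Q_n|$.} Fix $n\ge2$. Let $\mathcal R$ list, with repetitions, the elements $a\lambda^\alpha$ where $|\alpha|=n$ and $a$ is a power of two with $a^2\le\binom n\alpha$. Choose powers of two $r,u$ with $|\mathcal R|\le r\le n^C$ and $u^2\ge k^n$. Define the following members of $\mathcal C$:
\begin{align*}
Y:=S_uI_{ru}X,\qquad Z:=\sum_{q\in\mathcal R}qY,\qquad W:=I_rY.
\end{align*}
Then
\begin{align}
H(W)&=H(X)-(2\kappa\log_2r+o(1))D,\label{e_w}\\
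H(Z)&\le H(M^nX)+\sum_{q\in\mathcal R}\rho(M^nX,qY)\le H(X)+(n\gamma+2\kappa+o(1))D,\label{e_z}\\
H(\hat Z)&\le H(Z)+(C\gamma+o(1))D,\label{e_hat}
\end{align}
where
\begin{itemize}
\item \eqref{e_w} counts the applications of $S_2$ and $I_2$;
\item \eqref{e_z} uses Lemma~\ref{l_clt} and the fact that $\lambda^\alpha S_{a^2}X$ is a summand of $M^nX=\sum_\alpha\lambda^\alpha S_{\binom n\alpha}X$;
\item \eqref{e_hat} follows from \eqref{e_abs}, with $C$ independent of $n$.
\end{itemize}
By binary expansion, a nonzero difference $x$ of two elements of $\mathcal Q_n$ is a signed sum of some $r'\le r$ entries of $\mathcal R$. By symmetry we may attach the same signs to the corresponding terms of $Z$. Reveal the other terms, and the differences among these $r'$ copies of $Y$. This shows that $xW\sqsubset xI_{r'}Y\sqsubset Z$.

Apply Proposition~\ref{p_iso}, noting that $\rho(W,W)=o(H(W))$. Divide by $D$, pass to the limit along the sequence, and let $\varepsilon\downarrow0$. Since $\kappa\le2\gamma$, \eqref{e_w}--\eqref{e_hat} yield
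\begin{align}
(t+1)(\log|\mathcal Q_n|)^{\frac1{t+1}}\le\gamma(n+C\log n).\label{e_one}
\end{align}
In particular $\gamma>0$.

\item \emph{Growth of $H(G_n)$.} We have $G_{n+1}=MG_n$, and $H(G_n)\ge\max_\alpha H(N_\alpha)\to\infty$. By the definition of $\gamma$, $H(G_{n+1})-H(G_n)\ge(\gamma-o(1))H(G_n)^\theta$ as $n\to\infty$. Therefore
\begin{align}
(t+1)H(G_n)^{\frac1{t+1}}\ge(\gamma-o(1))n.\label{e_two}
\end{align}

\item \emph{Comparison.} By Hoeffding's inequality, every $N_\alpha$ is within $n\binom n\alpha^{1/2}$ of its mean, except on an event of probability $O(n^ke^{-2n^2})$. Take the least $j$ with $2^j\ge4n^2$. Adding $j$ to the first two coordinates of $\alpha$ multiplies the multinomial coefficient by at least $\binom{2j}j\ge4n^2$. So, outside the exceptional event, $(\lambda_1\lambda_2)^jG_n$ lies in a fixed translate of $\mathcal Q_{n+2j}$. The logarithm of the total number of values of $G_n$ is polynomially bounded in $n$. Hence
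\begin{align}
H(G_n)\le\log|\mathcal Q_{n+2j}|+O(1),\qquad j=O(\log n).\label{e_thr}
\end{align}
\end{enumerate}
As $\mathcal Q_n\subseteq\mathcal Q_{n+1}$, \eqref{e_one}--\eqref{e_thr} show that both limits in the theorem exist and equal $(\gamma/(t+1))^{t+1}$. The lower bound in \eqref{e_sharp} is now the definition of $\gamma$.

For the upper bound, let $n$ be the least index with $H(G_n)\ge h$, so that $h\sim vn^{t+1}$. The average of $\Psi(G_i)=H(G_{i+1})-H(G_i)$ over $n\le i<(1+\varepsilon)n$ is
\begin{align*}
\Big(\frac{(1+\varepsilon)^{t+1}-1}{\varepsilon}+o(1)\Big)vn^t.
\end{align*}
Let $h\to\infty$ and then $\varepsilon\downarrow0$. \hfill$\square$

\section{Consequences}\label{s_cons}
\subsection{Sums of Linear Images}
\begin{cor}
Let $L_1,\dots,L_k$ be complex $d\times d$ matrices whose images span $\CC^d$, and suppose that $\dim\sum_sL_sT>\dim T$ for every subspace $T\ne0,\CC^d$. Let $t$ be the least transcendence degree of the entries of $(PL_sQ)_s$ over invertible $P,Q$. If $t\ge1$, then for $n\ge3$,
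\begin{align*}
\inf_{A\subseteq\CC^d,\ n\le|A|<\infty}\log\frac{|L_1A+\dots+L_kA|}{|A|}\asymp(\log n)^{t/(t+1)}.
\end{align*}
\end{cor}
\begin{proof}
The datum with $l=m=1$, unit weights and $B_{1s}=L_s$ is simple. Apply Theorem~\ref{t_main} to the uniform distribution on $A$, and use Proposition~\ref{p_ach} for the upper bound.
\end{proof}
The case $d=1$, $k=2$ is the theorem of Conlon and Lim \cite{cltr}. The matrices here need not commute.

\subsection{Similar Copies of a Pattern}
For $P=\{z_1,\dots,z_m\}\subseteq\CC$, let $S_P(n)$ be the largest number of subsets similar to $P$ in a set of $n$ points. The next result makes the criterion of \cite{lr} quantitative.
\begin{cor}
If the cross ratios of $P$ generate a field of transcendence degree $t\ge1$, then as $n\to\infty$,
\begin{align*}
S_P(n)=n^2\exp\big(-\Theta((\log n)^{t/(t+1)})\big).
\end{align*}
\end{cor}
\begin{proof}
The reflected pattern has the same $t$, so it suffices to count orientation-preserving copies. Consider the forward datum on $\CC^2$ with $B_j(x,w)=x+z_jw$, $b_1=1$ and $c_j=2/m$. A line lies in at most one kernel and $m\ge4$, so the datum is simple. The kernels are points of the projective line with the same cross ratios as $P$, so its transcendence degree is $t$.

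Given $A$ with $|A|=n$, let $G:=\bigcap_jB_j^{-1}A$. The elements of $G$ with $w=0$ number $n$. The others describe the copies of $P$ in $A$, each at most $m!$ times. Theorem~\ref{t_main}, applied to the uniform distribution on $G$, gives $2\log n-\log|G|\ge(\log n)^\theta/C$.

Conversely, apply Proposition~\ref{p_ach} with $y=\log n-C'(\log n)^\theta$ for a large constant $C'$. It provides $A_1\subseteq\CC^2$ with $|A_1|\ge e^{2y}$ and $|\bigcup_jB_jA_1|\le n$. Enlarge this union to a set $A$ of $n$ points. Then $G\supseteq A_1$.
\end{proof}

\section{Discussion}
The Euclidean constant of a datum is found by an optimization over covariance matrices. Theorem~\ref{t_main} shows that, for simple data, the order of the discrete deficit is decided by an invariant of another kind: the number of algebraically independent parameters that no change of coordinates can remove.

Two questions are left open. First, we have found the leading constant only for independent weighted sums of scalars. The number $v$ in Theorem~\ref{t_sharp} is defined by the same kind of count as an arithmetic volume \cite{yuan}. This suggests that, for a general simple datum, the constant is governed by an arithmetic volume built from the Gaussian Brascamp-Lieb constants of its specializations. We have not proved this. Second, our lower bound uses simplicity from Lemma~\ref{l_prop} onward, and we do not determine the order of the deficit for data with proper critical subspaces.

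\appendices
\section{Proof of Lemma~\ref{l_pos}}\label{a_pos}
We first treat a feasible datum over a finite field $\mathbb F$, in the spirit of \cite{ln}. Allow arbitrary side information, so that each $X_i$ is described by a probability measure on the simplex of laws on $E_i$. These measures form a compact set on which $\Phi_0$ and $H$ are continuous, and Lemma~\ref{l_doub} still holds. Among the minimizers of $\Phi_0$, choose $X$ of maximal entropy.

For $a\in\mathbb F^\times$ the input $aX$ is a minimizer, and by Lemma~\ref{l_doub} so is $X+aX$. Hence $\rho(X_i,aX_i)=0$. It follows that almost every conditional law of $X_i$ is invariant under translation by $aw$, whenever $w$ is, with positive probability, a difference of two points in the support of a conditional law. Let $T_i$ be the span of these $w$. Almost every conditional law is then uniform on a coset of $T_i$. Thus $\min\Phi_0=\delta(T)\log|\mathbb F|\ge0$.

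Now fix a feasible complex datum, bases, and an input. Let $R\subseteq\CC$ be the ring generated by the matrix entries, the coordinates of the values of the $X_i$, and the inverses of all nonzero coordinates of differences of values of the $X_i$ or of the $B_j\mb X$. This ring is finitely generated. Its quotient by any maximal ideal is a finite field, and reduction to that field preserves $\Phi_0(X)$.

It remains to choose the maximal ideal so that feasibility is preserved. For each violating list of dimensions, the conditions $\dim T_i=d_i$ and $\dim B_j\mb T\le e_j$ define a closed subscheme of a product of Grassmannians over $R$. Its image in $\operatorname{Spec}R$ is closed by properness. It misses the generic point, since the datum is feasible over $\CC$. There are finitely many such lists and the maximal ideals are dense, so some maximal ideal avoids all these images. \hfill$\square$

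\section{Construction of the Valuation}\label{a_val}
Write $K=\QQ(x_1,\dots,x_t)(y)$, where the minimal polynomial of $y$ is monic with coefficients in $\QQ[x_1,\dots,x_t]$. After translating the $x_i$ by rationals, its discriminant is nonzero at the origin. Hensel's lemma then embeds $K$ in the fraction field of $K_1[[x_1,\dots,x_t]]$ for a number field $K_1$. Choose a prime $p$ that splits completely in $K_1$, and embed $K_1$ in $\QQ_p$.

For a nonzero series $f$ with lexicographically least term $f_\alpha x^\alpha$, put $\nu(f):=(\alpha,\operatorname{ord}_pf_\alpha)$, and extend $\nu$ to fractions. This is a valuation whose residue field is $\mathbb F_p$. Its restriction to $K^\times$ is surjective, since $x_1,\dots,x_t,p$ are sent to the standard basis of $\ZZ^{t+1}$.

\end{document}
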